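\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\Tr{\operatorname{Tr}}
\def\T{\operatorname{T}}
\def\PPT{\operatorname{PPT}}
\def\LOCC{\operatorname{LOCC}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\!\langle #2|}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Rb}{R^{2\to2}_{\max}}
\newcommand{\Eb}{E^{2\to2}_{\max}}
\newcommand{\Qb}{Q^{2\to2}_{\PPT}}
\newcommand{\Pb}{P^{2\to2}_{\LOCC}}

\begin{document}

\title{The exact gap between the entanglement and secret-key-agreement bounds\\ for bipartite quantum interactions and coherent memory cells}
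\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bipartite quantum interaction is a channel with one input and one output for each of two parties. Das, B\"auml, and Wilde bounded its PPT-assisted entanglement generation capacity by the bidirectional max-Rains information $R$, bounded its LOCC-assisted secret-key-agreement capacity by the bidirectional max-relative entropy of entanglement $E$, and conjectured that $R\leq E$. In this work, we disprove the conjecture and find the relation that replaces it. Every finite-dimensional interaction whose smaller input has dimension $d$ satisfies $2^R-1\leq d\,(2^E-1)$. When the other dimensions are unrestricted, this is optimal for every $d\geq2$ and every value of $E$. The gap is operational: we construct coherent memory cells with $d$-dimensional probes whose secret-key-agreement capacity tends to zero, but which generate $(1-o(1))\log_2 d$ ebits per use with PPT assistance. We then show that, under LOCC, an initial PPT state adds at most half an ebit per qubit of its smaller side to the bound given by $E$, and that one third of an ebit can be reached. Finally, we consider completely PPT-preserving interactions, for which $R=0$. Their secret-key-agreement capacity is at most one third of the number of qubits in either party's input and output together, and the constant one third is optimal.
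\end{abstract}

\maketitle

\section{Introduction}

When two quantum systems are coupled to each other and to an environment, their joint evolution is a channel $\mc N_{A'B'\to AB}$. If Alice controls $A',A$ and Bob controls $B',B$, then the channel is called bidirectional, and one can ask how much entanglement or secret key they can extract from it. Capacities of such interactions were studied in \cite{BHLS03} for unitaries and in \cite{CLL06} for noisy channels. The parties are usually granted either local operations and classical communication (LOCC), or the larger class of channels that completely preserve positivity of the partial transpose (PPT) \cite{Rai01}.

Das, B\"auml, and Wilde \cite{DBW} proved two general converse bounds in this setting, extending the point-to-point results of \cite{WFD19,BW18,CM17}. The bidirectional max-Rains information $\Rb(\mc N)$, given by a semi-definite program, bounds the rate of PPT-assisted entanglement generation. The bidirectional max-relative entropy of entanglement $\Eb(\mc N)$ bounds the rate of LOCC-assisted secret key agreement. They left the relation between the two quantities open and conjectured \cite[Section~VIII]{DBW} that
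\begin{equation}\label{eq:conj}
\Rb(\mc N)\stackrel{?}{\leq}\Eb(\mc N).
\end{equation}

There is good evidence for \eqref{eq:conj}. Its analogues for states and point-to-point channels hold because separable states are PPT. For bipartite unitaries it follows from a recent theorem of Brambilla and Perinotti \cite{BP26}, who showed that the logarithmic negativity of a unitary is attained on a product input. The max-Rains bound has since been reformulated as a channel divergence \cite{BDWW19} and strengthened \cite{FF21}, but to our knowledge \eqref{eq:conj} has remained open.

In this paper, we show that \eqref{eq:conj} is false and determine exactly how badly it can fail. With $d$ the smaller of the two input dimensions, we prove that
\begin{equation}\label{eq:main}
2^{\Rb(\mc N)}-1\leq d\,\big(2^{\Eb(\mc N)}-1\big).
\end{equation}
For every $d\geq2$, every point of the boundary is approached by coherent versions of the memory cells of \cite{DBW}, as their alphabets and outputs grow. At the points where $2^{\Rb}$ is an integer, the PPT-assisted capacity approaches the boundary as well. Hence no improvement of the max-Rains bound can restore \eqref{eq:conj} while remaining valid for PPT-assisted protocols.

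Our channels work only if both parties enter the same password, and they reveal to the environment whatever the password fails to hide. Parties with independent inputs must choose between passwords that rarely agree and passwords that are predictable. PPT assistance removes this difficulty, because PPT states can contain secret key \cite{HHHO09}. The key comes with a shield that prevents its use as entanglement, and we design the channel to cancel the effect of that shield.

Feeding a PPT private state to a second resource is the idea behind superactivation \cite{SY08}. Our states extend the PPT private bits of \cite{HPHH08} to many key values, and our cells use the locking construction of \cite{HHHO05}. Bound entangled inputs to an interaction were also considered in \cite{Cam10}. Our channels are asymptotically non-entangling in the spirit of \cite{BP10}, and they remain so in the presence of reference systems.

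The same states settle a question in the opposite direction: how much secret key can an interaction produce if it is completely PPT-preserving, so that $\Rb=0$? The best general bounds in terms of dimension that we know of give half a bit per qubit. For PPT states this follows from the squashed entanglement \cite{CW04,Wil16}, and for the private capacity of point-to-point channels it follows from \cite{LLSS14}. We show that the optimal constant is one third.

The paper is organized as follows. Section~\ref{sec:prelim} collects definitions and the results of \cite{DBW} that we use. In Section~\ref{sec:upper}, we prove \eqref{eq:main}. In Section~\ref{sec:password}, we introduce password channels and the states that unlock them, and in Section~\ref{sec:cell}, we show that \eqref{eq:main} is optimal. Section~\ref{sec:state} treats LOCC protocols that start from a PPT state. Section~\ref{sec:key} contains the bound on secret key agreement. We conclude in Section~\ref{sec:dis}.

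\section{Preliminaries}\label{sec:prelim}

\subsection{States, channels, and partial transpose}

All systems are finite-dimensional, logarithms are binary, and inverses are taken on supports. We write $[k]=\{0,\dots,k-1\}$, $\pi$ for a maximally mixed state, $\ket+$ for a uniform superposition of basis vectors, and $\Phi_M$ for the standard maximally entangled state of Schmidt rank $M$. An operator is separable if it is a sum of tensor products of positive semi-definite operators of Alice and Bob.

The map $\T$ transposes all of Bob's systems. It is self-adjoint and involutory, and it preserves the trace and the Hilbert--Schmidt norm $\norm{\cdot}_2$. An operator $Z\geq0$ is PPT if $\T(Z)\geq0$. A channel $\mc P$ is completely PPT-preserving if $\T\circ\mc P\circ\T$ is a channel or, equivalently, if its Choi operator is PPT. Every LOCC channel has this property. We need two standard facts.

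\begin{lemma}\label{lem:wh}
If $Z_{AB}\geq0$, then $\pm\T(Z)\leq\Tr_B\{Z\}\otimes I_B$.
\end{lemma}
\begin{proof}
The maps $Y\mapsto\Tr\{Y\}I\pm Y^{\mathsf T}$ are completely positive, because their Choi operators are the identity plus or minus the swap. Apply them to $B$.
\end{proof}

\begin{lemma}[\cite{Rai01}]\label{lem:rains}
Let $M\geq2$, and let $P$ be a projector with $\norm{\T(P)}_\infty\leq1/M$. Then a completely PPT-preserving channel maps every state supported on $P$ to $\Phi_M$.
\end{lemma}
\begin{proof}
Take $\rho\mapsto\Tr\{P\rho\}\Phi_M+\Tr\{(I-P)\rho\}(I-\Phi_M)/(M^2-1)$. On the symmetric and antisymmetric subspaces of the output, its partially transposed Choi operator equals $(I\pm M\T(P^{\mathsf T}))/(M(M\pm1))\geq0$.
\end{proof}

\subsection{Entanglement measures and bidirectional capacities}

For a bipartite state $\rho$, define
\begin{align}
2^{E_{\max}(\rho)}&=\min\{\Tr\{Y\}:\ Y\geq\rho,\ Y\text{ separable}\},\\
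2^{R_{\max}(\rho)}&=\min\{\norm{\T(Y)}_1:\ Y\geq\rho\}.\label{eq:rmax}
\end{align}
These measures do not increase under LOCC channels and completely PPT-preserving channels, respectively.

Let $\mc N_{A'B'\to AB}$ be a bidirectional channel, and let $L_A\simeq A'$ and $L_B\simeq B'$ be reference systems. The quantity $\Eb(\mc N)$ is the supremum of $E_{\max}(\mc N(\psi_{L_AA'}\otimes\varphi_{B'L_B}))$ over pure states $\psi,\varphi$, with respect to the cut $L_AA:BL_B$. Let $J_{L_AABL_B}$ be the Choi operator of $\mc N$, so that $\Tr_{AB}\{J\}=I$. Then \cite[Remark~2]{DBW}
\begin{equation}\label{eq:sdp}
2^{\Rb(\mc N)}=\max\{\Tr\{JX\}:\ X\geq0,\ \pm\T(X)\leq\rho_{L_AL_B}\otimes I_{AB},\ \rho\text{ a state}\}.
\end{equation}
By \cite[Propositions~1 and~2]{DBW}, every input state $\rho$, with arbitrary local reference systems, satisfies
\begin{equation}\label{eq:amort}
R_{\max}(\mc N(\rho))\leq R_{\max}(\rho)+\Rb(\mc N),\qquad
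E_{\max}(\mc N(\rho))\leq E_{\max}(\rho)+\Eb(\mc N).
\end{equation}

The capacity $\Qb(\mc N)$ is the optimal number of ebits per use, with vanishing error, when completely PPT-preserving channels may be applied before, between, and after the uses of $\mc N$. In particular, PPT states are free. The capacity $\Pb(\mc N)$ is the corresponding number of secret bits per use with LOCC assistance. By \cite[Theorems~1 and~2]{DBW},
\begin{equation}\label{eq:conv}
\Qb(\mc N)\leq\Rb(\mc N),\qquad \Pb(\mc N)\leq\Eb(\mc N).
\end{equation}

\subsection{Memory cells and privacy tests}\label{sec:tests}

An isometric wiretap memory cell is a finite family of isometries $U^x_{B'\to BE}$, where $B'$ is the reader's probe. Its \emph{coherent version} is the bidirectional channel that applies $\sum_x\op xx\otimes U^x$, with Alice holding the control, and discards $E$. The private reading capacity of the cell is at most $\Eb$ of this channel \cite[Theorem~6]{DBW}.

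A \emph{privacy test} with $K$ key values is a projector
\begin{equation}\label{eq:test}
\Pi=\Omega\Omega^\dag,\qquad \Omega=\frac1{\sqrt K}\sum_{i\in[K]}\ket{i,i}_{K_AK_B}\otimes U^{ii}_{S_AS_B},
\end{equation}
where the $U^{ii}$ are unitaries on the shield systems $S_AS_B$. In a purified $(n,K,\varepsilon)$ secret-key-agreement protocol \cite[Section~IV]{DBW}, the parties use the channel $n$ times and keep all local environments in their shields. Conditioned on the public transcript, they start from a pure product state, and each LOCC step acts as a single product operator. The final state, averaged over transcripts, passes some privacy test with probability at least $1-\varepsilon$ \cite{HHHO09,WTB17}.

\section{Comparison of the two bidirectional measures}\label{sec:upper}

In this section, we prove \eqref{eq:main}. The difficulty is that the state $\rho$ in \eqref{eq:sdp} may be correlated, whereas $\Eb$ involves only product inputs.

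\begin{theorem}\label{thm:upper}
For every bidirectional channel $\mc N_{A'B'\to AB}$, with $d=\min\{|A'|,|B'|\}$,
\begin{equation}
2^{\Rb(\mc N)}\leq1+d\,\big(2^{\Eb(\mc N)}-1\big).
\end{equation}
\end{theorem}
\begin{proof}
Both measures are unchanged if Alice and Bob exchange roles. For \eqref{eq:sdp}, this is seen by taking the full transpose of the constraints on $\T(X)$. We may therefore assume that $d=|B'|$.

Let $(X,\rho)$ be feasible in \eqref{eq:sdp}, fix $\eta\in(0,1)$, and set
\begin{equation}
\tau=(1-\eta)\rho_{L_A}+\eta\pi_{L_A},\qquad G=(\tau\otimes\pi_{L_B})^{1/2}.
\end{equation}
The operator $GJG$ is the output of $\mc N$ on a pure product input. It is thus dominated by a separable operator of trace at most $2^{\Eb(\mc N)}$. Conjugating by the product operator $G^{-1}$ gives a separable $Y\geq J$ with $\Tr\{G^2Y\}\leq2^{\Eb(\mc N)}$. The operator $Z=\Tr_{AB}\{Y-J\}=\Tr_{AB}\{Y\}-I$ then satisfies
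\begin{equation}
Z\geq0,\qquad\Tr\{G^2Z\}\leq2^{\Eb(\mc N)}-1.
\end{equation}
Now consider that
\begin{align}
\Tr\{JX\}&\leq\Tr\{YX\}=\Tr\{\T(Y)\T(X)\}\nonumber\\
&\leq\Tr\{\T(Y)(\rho\otimes I_{AB})\}=1+\Tr\{\rho\T(Z)\}\nonumber\\
&\leq1+\Tr\{(\rho_{L_A}\otimes I_{L_B})Z\}\nonumber\\
&\leq1+\frac d{1-\eta}\Tr\{G^2Z\}.
\end{align}
The first inequality uses $X\geq0$, the second uses $\T(Y)\geq0$, and the third is Lemma~\ref{lem:wh}. The last holds because $(1-\eta)\rho_{L_A}\leq\tau$. Letting $\eta\to0$ completes the proof.
\end{proof}

For $d=1$, we recover the known comparison for point-to-point channels.

\section{Password channels}\label{sec:password}

In this section, we define a family of channels with small $\Eb$, and then a family of PPT states to be used as their inputs.

\subsection{Definition and max-relative entropy of entanglement}

Fix integers $k,M\geq2$. Let $\mc F$ be a pairwise independent set of functions $[M]\to[k]$. That is, for uniformly random $f\in\mc F$ and $m\neq m'$, the pair $(f(m),f(m'))$ is uniform on $[k]^2$. The set of all functions is one example. If $k$ is prime and $M\leq k$, then the $k^2$ affine functions modulo $k$ are another.

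Alice's input and output consist of a password $K_A$ of dimension $k$, a message $M_A$ of dimension $M$, and an auxiliary system $\hat A$. Bob's input consists of a password $K_B$ of dimension $k$ and an auxiliary system $\hat B'$. His output space is that of systems $FM_B\hat B$, extended by an orthogonal failure symbol $\ket\perp$.

\begin{definition}[Password channel]\label{def:pw}
Let $W_i:\hat A\hat B'\to\hat A\hat B\hat E$, $i\in[k]$, be isometries such that each $\Tr_{\hat E}\{W_i(\cdot)W_i^\dag\}$ is an LOCC channel. For $f\in\mc F$, set
\begin{equation}\label{eq:Nf}
N_f=\sqrt{\frac k{|\mc F|}}\sum_{m\in[M]}\op{f(m),m}{f(m),m}_{K_AM_A}\otimes\ket{f,m}_{FM_B}\bra{f(m)}_{K_B}\otimes W_{f(m)}.
\end{equation}
The associated password channel is
\begin{equation}\label{eq:pw}
\mc N(\rho)=\sum_{f\in\mc F}\Tr_{\hat E}\{N_f\rho N_f^\dag\}+\sum_{x,y}\bra{x,y}\rho\ket{x,y}\,\op xx_A\otimes\op\perp\perp_B,
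\end{equation}
where the second sum runs over the basis labels $x$ of $A'$ and $y$ of $B'$ whose passwords differ.
\end{definition}

Since each $f(m)$ is uniform, $\sum_fN_f^\dag N_f$ is the projector onto equal passwords, and so $\mc N$ is trace preserving. If both passwords equal $i$, then Bob receives a coherent copy of $m$, and a random function $f$ with $f(m)=i$ is disclosed to Bob and the environment. This function says nothing about $m$ if $i$ is uniform and secret.

\begin{proposition}\label{prop:emax}
Every password channel satisfies $2^{\Eb(\mc N)}\leq1+(M-1)/k$.
\end{proposition}
\begin{proof}
Fix a pure product input $\ket\psi\ket\varphi$, including references. Let $a(i,m)$ and $b(j)$ be the distributions obtained by measuring $K_AM_A$ and $K_B$. Write $N_f\ket\psi\ket\varphi=\ket{v_f}=\sum_m\ket{v_{f,m}}$ according to the sum in \eqref{eq:Nf}. The summands are orthogonal, and
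\begin{equation}
\norm{v_{f,m}}^2=\frac k{|\mc F|}\,a(f(m),m)\,b(f(m)).
\end{equation}
Each operator $\Tr_{\hat E}\{\op{v_{f,m}}{v_{f,m}}\}$ is separable, because it results from an LOCC channel acting on a product vector. By the Cauchy--Schwarz inequality, with zero summands omitted,
\begin{equation}
\op{v_f}{v_f}\leq\Big(\sum_{m'}\norm{v_{f,m'}}\Big)\sum_m\frac{\op{v_{f,m}}{v_{f,m}}}{\norm{v_{f,m}}}.
\end{equation}
The failure term of \eqref{eq:pw} is separable as well. Hence the output is dominated by a separable operator whose trace is the failure probability plus $\sum_{f,m,m'}\norm{v_{f,m}}\norm{v_{f,m'}}$.

The terms with $m=m'$ sum to the success probability. For the others, set $y_m=\sum_i\sqrt{a(i,m)b(i)}$. Then $y_m^2\leq\sum_ia(i,m)$, so that $\sum_my_m^2\leq1$. Pairwise independence gives
\begin{equation}
\sum_f\sum_{m\neq m'}\norm{v_{f,m}}\norm{v_{f,m'}}=\frac1k\sum_{m\neq m'}y_my_{m'}\leq\frac{M-1}k\sum_my_m^2\leq\frac{M-1}k,
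\end{equation}
which proves the claim.
\end{proof}

\subsection{Passwords with positive partial transpose}

Fix an integer $q\geq2$, and let $\zeta=e^{2\pi\mathrm i/q}$. Alice's shield $S_A$ consists of $k-1$ systems of dimension $q$, and Bob's shield $S_B$ consists of one. For $z\in[q]^k$, let $z_{-i}$ denote $z$ with entry $i$ deleted. Define unitaries $U_i:(\mathbb C^q)^{\otimes k}\to S_AS_B$ by
\begin{equation}\label{eq:Ui}
U_i\ket z=\zeta^{\theta_i(z)}\ket{z_{-i}}_{S_A}\ket{z_i}_{S_B},\qquad\theta_i(z)=z_i\sum_{l>i}z_l.
\end{equation}
Thus the password decides which of $k$ registers Bob holds. Let $\gamma$ be the private state obtained by discarding $E'$ from
\begin{equation}\label{eq:gamma}
\ket\gamma=\frac1{\sqrt{kq^k}}\sum_{i,z}\ket{i,i}_{K_AK_B}\otimes U_i\ket z\otimes\ket z_{E'}.
\end{equation}
Let $\gamma_0$ be the state defined in the same way with the phases in \eqref{eq:Ui} omitted. For $k=2$, the twisting of $\gamma$ is that of \cite{HPHH08}.

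\begin{proposition}\label{prop:state}
For $i\neq j$, we have $\norm{\T(U_iU_j^\dag)}_\infty=\sqrt q$. There is a state $\nu$, supported on unequal passwords, such that
\begin{equation}\label{eq:sigma}
\sigma_{k,q}=p\gamma+(1-p)\nu,\qquad p=\frac{\sqrt q}{\sqrt q+k-1},
\end{equation}
is PPT. Furthermore, $\norm{\T(\gamma_0)}_1=1+(k-1)/q$.
\end{proposition}
\begin{proof}
For $i\neq j$, set
\begin{equation}
H_{ij}=\T(U_iU_j^\dag)=\sum_z\zeta^{\theta_i(z)-\theta_j(z)}\op{z_{-i},z_j}{z_{-j},z_i}.
\end{equation}
Fix the $k-2$ entries of $z$ other than $z_i$ and $z_j$. The ket then depends only on $z_j$, and the bra only on $z_i$. The exponent is $\pm z_iz_j$ plus a linear function of $(z_i,z_j)$. So $H_{ij}$ consists of $q^{k-2}$ blocks, on disjoint sets of rows and of columns, and each block is $\sqrt q$ times a $q\times q$ unitary. It follows that $H_{ij}H_{ij}^\dag=q\Delta_{ij}$, where $\Delta_{ij}$ is a diagonal projector of rank $q^{k-1}$. This proves the first claim.

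Next, we have
\begin{equation}\label{eq:Tgamma}
\T(\gamma)=\frac1{kq^k}\sum_i\op{i,i}{i,i}\otimes I+H,\qquad H=\frac1{kq^k}\sum_{i\neq j}\op{i,j}{j,i}\otimes H_{ij}.
\end{equation}
The operator $H$ is Hermitian, and
\begin{equation}
|H|=\frac{\sqrt q}{kq^k}\sum_{i\neq j}\op{i,j}{i,j}\otimes\Delta_{ij}
\end{equation}
is diagonal, with trace $(k-1)/\sqrt q$. Therefore $\T(\gamma+|H|)\geq H+|H|\geq0$, and normalizing $\gamma+|H|$ gives \eqref{eq:sigma}.

Without the phases, each block of $H_{ij}$ is the all-ones matrix, so that $\norm{H_{ij}}_1=q^{k-1}$. The last claim then follows from \eqref{eq:Tgamma}.
\end{proof}

We record for later use that
\begin{equation}\label{eq:p}
1-p\leq1/\log k\quad\text{if}\quad q\geq k^2\log^2k.
\end{equation}

\section{Entanglement generation from a coherent memory cell}\label{sec:cell}

In this section, we choose the isometries $W_i$ so that they cancel the factor $\sqrt q$ in Proposition~\ref{prop:state}. The shields never enter the channel, and so Bob's input is only the password.

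\subsection{The memory cell and its protocol}

Let $q\geq k$ be prime. There are $q+1$ mutually unbiased bases in dimension $q$ \cite{Iva81}. We can thus choose unitaries $u_i$, $i\in[k]$, with $|\bra bu_j^\dag u_i\ket a|=q^{-1/2}$ for all $a,b$ and all $i\neq j$. Take $\hat B'$ trivial and
\begin{equation}\label{eq:Wi}
W_i\ket a_{\hat A}=\ket a_{\hat A}\ket a_{\hat B}\otimes u_i\ket a_{\hat E},\qquad a\in[q].
\end{equation}
For each fixed $i$, the resulting channel measures $a$ and sends the outcome to Bob, as Definition~\ref{def:pw} permits. The password channel is the coherent version of the memory cell with symbols $x=(i,m,a)$ and isometries
\begin{equation}\label{eq:cell}
U^x\ket j=
\begin{cases}
\sqrt{k/|\mc F|}\,\sum_{f:\,f(m)=i}\ket{f,m,a}_B\otimes\big(\ket f\otimes u_i\ket a\big)_E,&j=i,\\[1ex]
\ket\perp_B\otimes\ket{x,j}_E,&j\neq i,
\end{cases}
\end{equation}
where the two cases use orthogonal subspaces of $E$. Its probe has dimension $k$.

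\begin{theorem}\label{thm:cell}
Let $k,M\geq2$, let $q\geq k$ be prime, and let $p$ be as in \eqref{eq:sigma}. The coherent version $\mc N$ of the cell \eqref{eq:cell} satisfies
\begin{equation}
2^{\Eb(\mc N)}\leq1+\frac{M-1}k,\qquad 2^{\Rb(\mc N)}\geq1+p(M-1),\qquad\Qb(\mc N)\geq p\log M.
\end{equation}
\end{theorem}
\begin{proof}
The first bound is Proposition~\ref{prop:emax}. For the other two, we give a PPT-assisted protocol that uses $\mc N$ once and outputs exactly
\begin{equation}\label{eq:omega}
\omega=p\,\Phi_M+(1-p)\op{\perp,\perp}{\perp,\perp}.
\end{equation}

The parties prepare $\sigma_{k,q}$, enter its passwords into the channel, and keep its shields. Alice prepares both $M_A$ and $\hat A$ in the state $\ket+$. The component $\nu$ always fails, and $\gamma$ never does. Bob announces either $\perp$ or $f$. In the second case, Alice resets $K_A$ by subtracting $f(m)$, controlled on $M_A$. By \eqref{eq:Nf} and \eqref{eq:gamma}, the remaining state has the purification
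\begin{equation}\label{eq:after}
\frac1{\sqrt{Mq^k}}\sum_{m,z}\ket{m,m}_{M_AM_B}\otimes W_{f(m)}\ket+\otimes U_{f(m)}\ket z\otimes\ket z_{E'}.
\end{equation}
Write $W_i\ket+=q^{-1/2}\sum_eV_i\ket e\otimes\ket e_{\hat E}$, where $V_i=\sum_{a,e}\bra eu_i\ket a\,\op{a,a}e$ is an isometry into $\hat A\hat B$. Discarding $\hat EE'$ from \eqref{eq:after} leaves $P_f/q^{k+1}$, where
\begin{equation}
P_f=\frac1M\sum_{m,m'}\op{m,m}{m',m'}\otimes V_{f(m)}V_{f(m')}^\dag\otimes U_{f(m)}U_{f(m')}^\dag.
\end{equation}
This is the range projector of the isometry $M^{-1/2}\sum_m\ket{m,m}\otimes V_{f(m)}\otimes U_{f(m)}$.

Now observe that
\begin{equation}
\T(V_iV_j^\dag)=\sum_{a,b}\bra bu_j^\dag u_i\ket a\,\op{a,b}{b,a}
\end{equation}
has operator norm $q^{-1/2}$ for $i\neq j$ and norm one for $i=j$. Together with Proposition~\ref{prop:state}, this gives
\begin{equation}
\norm{\T(V_iV_j^\dag\otimes U_iU_j^\dag)}_\infty=1\qquad\text{for all }i,j.
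\end{equation}
As a block matrix over $M_AM_B$, the operator $\T(P_f)$ has its blocks at the positions $\op{m,m'}{m',m}$, one in each row and each column. Hence $\norm{\T(P_f)}_\infty=1/M$, and Lemma~\ref{lem:rains} converts the state to $\Phi_M$. This establishes \eqref{eq:omega}.

Repeating the protocol gives $\Qb(\mc N)\geq p\log M$ by the law of large numbers. The input is PPT, so \eqref{eq:amort} and monotonicity give $R_{\max}(\omega)\leq\Rb(\mc N)$. Finally, $X=M\Phi_M+\op{\perp,\perp}{\perp,\perp}$ satisfies $X\geq0$ and $\norm{\T(X)}_\infty=1$. Every $Y\geq\omega$ therefore obeys
\begin{equation}
\norm{\T(Y)}_1\geq\Tr\{XY\}\geq\Tr\{X\omega\}=1+p(M-1),
\end{equation}
and the second bound follows from \eqref{eq:rmax}.
\end{proof}

\begin{remark}
Since $p>1/k$, every one of these cells violates \eqref{eq:conj}. The smallest has $k=M=q=2$, that is, eight symbols and a qubit probe. It satisfies $2^{\Eb(\mc N)}\leq3/2<3-\sqrt2\leq2^{\Rb(\mc N)}$.
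\end{remark}

\subsection{Application to the converse bounds}

Combining Theorems~\ref{thm:upper} and~\ref{thm:cell} determines the gap exactly.

\begin{corollary}\label{cor:exact}
Let $d\geq2$ be an integer and $r\geq0$ a real number. Over all bidirectional channels with $\min\{|A'|,|B'|\}\leq d$ and $\Eb(\mc N)\leq r$,
\begin{equation}
\sup\Rb(\mc N)=\log\big[1+d(2^r-1)\big].
\end{equation}
If $1+d(2^r-1)$ is an integer, then $\sup\Qb(\mc N)$ has the same value. Both statements remain true for coherent memory cells alone.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and \eqref{eq:conv}, and the case $r=0$ is trivial. For $r>0$, choose an integer $M\geq1+d(2^r-1)$, and set $k=d$ and $t=d(2^r-1)/(M-1)$. With probability $t$, apply the channel of Theorem~\ref{thm:cell}. Otherwise, measure both inputs and give Bob $\perp$. The mixture is again a coherent memory cell. Mixing the dominating separable operators shows that $2^{\Eb}\leq1+t(M-1)/d=2^r$.

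The protocol above now succeeds with probability $tp$, so that $2^{\Rb}\geq1+pd(2^r-1)$. Let $q\to\infty$, which gives $p\to1$. In the integer case we can take $t=1$, and then $\Qb\geq p\log M\to\log M$.
\end{proof}

The separation remains almost maximal when the key capacity tends to zero and all dimensions are polynomially related.

\begin{corollary}\label{cor:sep}
For every prime $d$, there is a coherent memory cell $\mc N$ with probe dimension $d$, and with alphabet size and output dimension polynomial in $d$, such that
\begin{equation}\label{eq:sep}
\Pb(\mc N)\leq\Eb(\mc N)\leq\log\Big(1+\frac1{\log d}\Big),\qquad\Qb(\mc N)\geq\log d-\log\log d-1.
\end{equation}
The private reading capacity of the cell obeys the same upper bound.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:cell}, take $k=d$, $M=\lceil d/\log d\rceil$, the affine family $\mc F$, and a prime $q$ between $d^2\log^2d$ and $2d^2\log^2d$. Then $(1-p)\log M\leq1$ by \eqref{eq:p}.
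\end{proof}

\begin{remark}
On these cells, every upper bound on $\Qb$, including that of \cite{FF21}, overestimates the LOCC-assisted capacities by at least $(1-o(1))\log d$. So does the teleportation-simulation bound of \cite[Theorem~4]{DBW}, whatever resource state is chosen. Indeed, the relative entropy of entanglement of a resource state is at least its Rains relative entropy, which is at least $\Qb(\mc N)$ by \cite[Theorem~3]{DBW}.
\end{remark}

\section{Entanglement generation with LOCC and an initial state}\label{sec:state}

The protocol of Section~\ref{sec:cell} ends with a completely PPT-preserving channel. In this section, the parties have only LOCC and an initial state, and we measure their advantage against the size of that state.

\subsection{Converse bound}

\begin{theorem}\label{thm:half}
Suppose that an LOCC-assisted protocol starts from a state $\sigma_{C_AC_B}$, uses $\mc N$ $n$ times, and outputs $\omega$ with $\Tr\{\Phi_M\omega\}\geq1-\varepsilon>0$. Then, with $D=\min\{|C_A|,|C_B|\}$,
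\begin{equation}\label{eq:half}
\log M\leq n\Eb(\mc N)+\tfrac12\log D+\tfrac12\log\norm{\T(\sigma)}_1+\log\frac1{1-\varepsilon}.
\end{equation}
\end{theorem}
\begin{proof}
By symmetry, assume that $D=|C_B|$. For $Y\geq0$, let $h(Y)$ be the largest expectation of $Y$ in a unit product vector. For unit vectors $\sum_m\alpha_m\otimes\ket m$ of Alice and $\sum_m\beta_m\otimes\ket m$ of Bob, the expectation of $Y\otimes\Phi_M$ is
\begin{equation}\label{eq:h}
\frac1M\Big\Vert Y^{1/2}\sum_m\alpha_m\otimes\beta_m\Big\Vert^2\leq\frac{h(Y)}M\Big(\sum_m\norm{\alpha_m}\norm{\beta_m}\Big)^2\leq\frac{h(Y)}M.
\end{equation}

Regard the protocol as a channel $\mc P$ on $C_AC_B$, and set $\Theta=\mc P^\dag(\Phi_M)\geq0$ and $\lambda=2^{n\Eb(\mc N)}/M$. Given local states $\tau_A,\tau_B$, put $G=(\tau_A\otimes\tau_B)^{1/2}$, and apply $\mc P$ to the product of their canonical purifications. By \eqref{eq:amort} and LOCC monotonicity, the output is dominated by a separable operator of trace at most $M\lambda$. Testing it with $Y^{\mathsf T}\otimes\Phi_M$, where $Y^{\mathsf T}$ acts on the references, and using \eqref{eq:h} and $h(Y^{\mathsf T})=h(Y)$, we obtain
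\begin{equation}
\Tr\{\Theta GYG\}\leq\lambda h(Y)\qquad\text{for all }Y\geq0.
\end{equation}
The choice $Y=I$, with $\tau_A,\tau_B$ pure, shows that $h(\Theta)\leq\lambda$. The choice $Y=\Theta$ then shows that $\norm{G^{1/2}\Theta G^{1/2}}_2\leq\lambda$ for all $\tau_A,\tau_B$.

Let $c=\norm{\T(\sigma)}_1$, and choose $\tau_A=\Tr_{C_B}\{|\T(\sigma)|\}/c$ and $\tau_B=\pi$. Lemma~\ref{lem:wh}, applied to the positive and negative parts of $\T(\sigma)$, gives $\sigma\leq cD\,G^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
1-\varepsilon\leq\Tr\{\Theta\sigma\}\leq\lambda\norm{G^{-1/2}\sigma G^{-1/2}}_2=\lambda\sqrt{\Tr\{\sigma G^{-1}\sigma G^{-1}\}}\leq\lambda\sqrt{cD}.
\end{equation}
Taking logarithms gives \eqref{eq:half}.
\end{proof}

\subsection{Achievable rates}

\begin{proposition}\label{prop:locc}
For each of the following statements, there is a sequence of channels with $\Eb\to0$ and of initial states with smaller local dimension $D\to\infty$ for which one channel use and LOCC produce $\Phi_M$ with probability tending to one.
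\begin{enumerate}
\item The states are PPT, and $\log M=(\frac13-o(1))\log D$.
\item The states satisfy $\norm{\T(\sigma)}_1\to1$, and $\log M=(\frac12-o(1))\log D$.
\end{enumerate}
\end{proposition}
\begin{proof}
In Definition~\ref{def:pw}, take $\hat A=S_A$, $\hat B'=S_B$, $\hat B$ trivial, and $W_i=\ket0_{\hat A}\otimes U_i^\dag$, with $U_i^\dag$ mapping $S_AS_B$ to $\hat E$. For fixed $i$, this channel only discards and resets local systems. Let $M=\lceil k/\log k\rceil$ and $k\to\infty$, so that $\Eb\to0$ by Proposition~\ref{prop:emax}.

The parties enter all of $\sigma_{k,q}$, with $M_A$ in the state $\ket+$. With probability $p$, Bob announces some $f$. Once Alice has reset $K_A$, the purified state is
\begin{equation}
\frac1{\sqrt{Mq^k}}\sum_{m,z}\ket{m,m}_{M_AM_B}\otimes\ket0_{\hat A}\otimes\ket z_{\hat E}\otimes\ket z_{E'},
\end{equation}
so that they share $\Phi_M$. Here $D=kq$, and the choice $q=\lceil k^2\log^2k\rceil$ proves the first statement by \eqref{eq:p}. For the second, omit the phases from the $U_i$, enter $\gamma_0$, and take $q=\lceil k\log k\rceil$. The protocol then always succeeds, and $\norm{\T(\gamma_0)}_1\to1$ by Proposition~\ref{prop:state}.
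\end{proof}

The coefficient of $\log D$ in \eqref{eq:half} is therefore optimal. For exactly PPT initial states, we have shown only that the best coefficient lies between $1/3$ and $1/2$.

\section{Secret key agreement from completely PPT-preserving interactions}\label{sec:key}

In this section, we consider completely PPT-preserving channels. For them $\T(J)\geq0$, and \eqref{eq:sdp} gives $\Rb=0$. The states $\sigma_{k,q}$ hold about one secret bit for every three of Bob's qubits, and we show that this cannot be improved.

\subsection{Privacy tests on PPT states}

We estimate a privacy test through the off-diagonal blocks of the state, as was done in \cite{HHHO09,BHHJS14,BHPTW26}. The additional steps are a square-root dependence on the size of Bob's shield and a reduction of that size to about $D/K$.

\begin{proposition}\label{prop:test}
Let $\sigma_{K_AS_AK_BS_B}$ be a PPT state whose marginal on $K_BS_B$ has rank at most $D$. Every privacy test $\Pi$ with $K$ key values satisfies
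\begin{equation}
\Tr\{\Pi\sigma\}\leq6\,(D/K^3)^{1/4}.
\end{equation}
\end{proposition}
\begin{proof}
Set $\delta=(D/K^3)^{1/4}$ and $s=D/(\delta^2K)$, so that $\sqrt s/K=\delta$.

We first reduce Bob's shield. Let $P$ project onto the support of his marginal, and let $P_i=\bra iP\ket i$, an operator on $S_B$. Then $0\leq P_i\leq I$ and $\sum_i\Tr\{P_i\}\leq D$. At most $\delta K$ indices have $\Tr\{P_i\}>D/(\delta K)$, and for these we set $\Lambda_i=0$. For the others, let $\Lambda_i$ be the spectral projector of $P_i$ for eigenvalues above $\delta$. Every $\Lambda_i$ has rank at most $s$.

Put $\Lambda=\sum_i\op ii_{K_B}\otimes\Lambda_i$. Since Alice's key states in \eqref{eq:test} are orthogonal,
\begin{equation}
\norm{P(I-\Lambda)\Omega}_\infty^2=\Big\Vert\frac1K\sum_i(U^{ii})^\dag(I-\Lambda_i)P_i(I-\Lambda_i)U^{ii}\Big\Vert_\infty\leq2\delta.
\end{equation}
The operator $\sigma'=\Lambda\sigma\Lambda$ is PPT and has trace at most one. Because $\sigma^{1/2}=\sigma^{1/2}P$, the triangle inequality gives
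\begin{equation}\label{eq:split}
\sqrt{\Tr\{\Pi\sigma\}}=\norm{\sigma^{1/2}\Omega}_2\leq\sqrt{\Tr\{\Pi\sigma'\}}+\sqrt{2\delta}.
\end{equation}

We now bound the first term. Define
\begin{equation}
X_{ij}=\bra{i,i}\sigma'\ket{j,j},\quad\beta_{ij}=\T(\bra{i,j}\sigma'\ket{i,j}),\quad\alpha_{ij}=\Tr_{S_B}\{\beta_{ij}\},\quad p_{ij}=\Tr\{\beta_{ij}\}.
\end{equation}
The operators $\beta_{ij}$ and $\beta_{ji}$ are diagonal blocks of $\T(\sigma')\geq0$, and $\T(X_{ij})$ is the block that connects them. Hence
\begin{equation}
\T(X_{ij})=\beta_{ij}^{1/2}C_{ij}\beta_{ji}^{1/2}
\end{equation}
for some contraction $C_{ij}$. Lemma~\ref{lem:wh} gives $\beta_{ij}\leq\alpha_{ij}\otimes I$, and so
\begin{equation}
\norm{\alpha_{ij}^{-1/4}\beta_{ij}^{1/2}}_4^4=\Tr\{\beta_{ij}\alpha_{ij}^{-1/2}\beta_{ij}\alpha_{ij}^{-1/2}\}\leq p_{ij}.
\end{equation}
Let $Z_{ij}=\alpha_{ij}^{-1/4}X_{ij}\alpha_{ji}^{-1/4}$. The operators $\alpha_{ij}$ act only on Alice's shield, so H\"older's inequality yields
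\begin{equation}
\norm{Z_{ij}}_2=\norm{\T(Z_{ij})}_2=\norm{\alpha_{ij}^{-1/4}\beta_{ij}^{1/2}C_{ij}\beta_{ji}^{1/2}\alpha_{ji}^{-1/4}}_2\leq(p_{ij}p_{ji})^{1/4}.
\end{equation}
The support of $\beta_{ij}$ lies in that of $\alpha_{ij}\otimes I$, and $X_{ij}=\Lambda_iX_{ij}\Lambda_j$. It follows that $X_{ij}=(\alpha_{ij}^{1/4}\otimes\Lambda_i)Z_{ij}(\alpha_{ji}^{1/4}\otimes\Lambda_j)$. H\"older's inequality with exponents $4,2,4$ now gives
\begin{equation}
\norm{X_{ij}}_1\leq(sp_{ij})^{1/4}(p_{ij}p_{ji})^{1/4}(sp_{ji})^{1/4}=\sqrt{s\,p_{ij}p_{ji}}.
\end{equation}
Since $\sum_{i,j}\sqrt{p_{ij}p_{ji}}\leq\sum_{i,j}p_{ij}\leq1$, we find that
\begin{equation}
\Tr\{\Pi\sigma'\}\leq\frac1K\sum_{i,j}\norm{X_{ij}}_1\leq\frac{\sqrt s}K=\delta.
\end{equation}
Substituting into \eqref{eq:split} gives $\Tr\{\Pi\sigma\}\leq(1+\sqrt2)^2\delta\leq6\delta$.
\end{proof}

\subsection{Strong converse rate}

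\begin{theorem}\label{thm:third}
Let $\mc N_{A'B'\to AB}$ be completely PPT-preserving, and let $D=\min\{|A'||A|,|B'||B|\}$. For $\varepsilon\in[0,1)$, every $(n,K,\varepsilon)$ LOCC-assisted secret-key-agreement protocol satisfies
\begin{equation}\label{eq:third}
\frac1n\log K\leq\frac13\log D+\frac4{3n}\log\frac6{1-\varepsilon}.
\end{equation}
Conversely, there are such channels with $D\to\infty$ and $\Pb(\mc N)\geq\frac13\log D-O(\log\log D)$.
\end{theorem}
\begin{proof}
By symmetry, assume that $D=|B'||B|$. Condition the purified protocol of Section~\ref{sec:tests} on its transcript. Product operators and uses of $\mc N$ preserve the PPT property, so the final conditional state is PPT.

Bob's marginal initially has rank one, and product operators do not increase its rank. If its rank is $\ell$ before a channel use, then the marginal on his systems other than $B'$ has rank at most $\ell|B'|$. The channel leaves that marginal unchanged, so his rank afterwards is at most $\ell|B'||B|$. His final rank is thus at most $D^n$. Applying Proposition~\ref{prop:test} and averaging over transcripts gives $1-\varepsilon\leq6(D^n/K^3)^{1/4}$, which is \eqref{eq:third}.

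For the second statement, let $\mc N$ have trivial inputs and output $\sigma_{k,q}$, with $q=\lceil k^2\log^2k\rceil$. Then $D=kq$. Both parties measure their passwords, and the eavesdropper holds a purification $E$. The key rate $S(K_A|E)-S(K_A|K_B)$ is achievable \cite{DW05}. Conditioned on equal passwords, $K_A$ is uniform and independent of $E$ by \eqref{eq:gamma}, so that $S(K_A|E)\geq p\log k$. Fano's inequality gives $S(K_A|K_B)\leq1+(1-p)\log k$. By \eqref{eq:p}, the rate is at least $\log k-3=\frac13\log D-O(\log\log D)$.
\end{proof}

Taking both inputs trivial, we obtain a statement about states.

\begin{corollary}
A PPT state whose smaller local dimension is $D$ has two-way distillable key at most $\frac13\log D$. The constant $\frac13$ cannot be lowered.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:third} needs the channel to be exactly PPT-preserving. The channel that prepares $\gamma_0$ with $q=\lceil k\log k\rceil$ has $\Rb\leq\log\norm{\T(\gamma_0)}_1\to0$, and yet each use yields $\log k=(\frac12-o(1))\log D$ secret bits.
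\end{remark}

\section{Discussion}\label{sec:dis}

In this work, we determined the largest possible bidirectional max-Rains information, given the bidirectional max-relative entropy of entanglement and the smaller input dimension. The answer exceeds the value conjectured in \cite{DBW} by up to $\log d$, and coherent memory cells approach it. Their PPT-assisted capacities show that the excess comes from the assistance itself, so that no sharper converse for that model can remove it. We also bounded the advantage that an initial PPT state gives to an LOCC protocol, and we found the optimal constant, one third, for secret key agreement from completely PPT-preserving interactions.

Several questions remain. We know the largest value of $\Qb$ in Corollary~\ref{cor:exact} only when $1+d(2^r-1)$ is an integer. If all four systems have the same dimension $d$, then padding the cells of Corollary~\ref{cor:sep} still gives a gap of order $\log d$, but we have not determined its coefficient. Finally, it would be interesting to know whether the coefficient $1/2$ in Theorem~\ref{thm:half} drops to $1/3$ for exactly PPT states, as it does for secret key.

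\end{document}
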